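# How Many Greedy Orders Does It Take to Beat √m for Set Packing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblivious greedy algorithm scans sets in an order fixed before the instance is seen. For weighted set packing on $m$ elements of unit capacity, the best such algorithm has ratio $\sqrt m$. We study what is gained by fixing $K$ orders in advance and keeping the best of the $K$ outputs. For $4m^2\le K\le 2^{m^{1/20}}$ the optimal ratio is $\sqrt m-\Theta(\log K/\log m)$, so $m^{O(1)}$ orders gain only an additive constant. To gain any fixed constant factor, $2^{\Theta(\sqrt m)}$ orders are necessary and sufficient. When the number of sets is unrestricted, we also show that every randomized greedy priority algorithm has ratio at least $\sqrt m-O(1)$, and at least $d-O(1)$ for sets of size $d\le\sqrt m$.

## 1 Introduction

In a combinatorial auction with single-minded bidders, choosing the winners is a set packing problem. Lehmann, O'Callaghan and Shoham [16] showed that one greedy pass over the bids gives a truthful $\sqrt m$-approximation. Krysta [15] analyzed such *oblivious greedy algorithms* for general packing programs by LP duality. He stressed that the leading constant in his ratios is exactly 1, and he gave a matching lower bound for every single rank function under uniform capacities.

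A greedy pass is cheap, so it is natural to make several. One can try many rank functions, tune their parameters to the instance, or perturb the ranks at random. The auction guarantee in [15] is itself the minimum of the bounds for three rank functions. The lower bound of [15] does not cover any of these options. We ask how much they can gain.

Let $U$ be a set of $m$ elements. An instance is a family $\mathcal S$ of distinct nonempty subsets of $U$ with costs $c_S\ge0$. The goal is a subfamily of pairwise disjoint sets with maximum total cost. This is the (0,1)-PIP of [15] with all capacities equal to 1.

A *portfolio* consists of $K$ oblivious greedy algorithms, chosen knowing only $U$, and returns the best of their outputs. Let $R_K(m)$ be the infimum of the approximation ratios of portfolios of size at most $K$.

### 1.1 Our contributions in outline

Our bounds are expressed through one function. For $x\ge0$, let $\Phi(x)$ be the positive solution of
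$$\Phi\cdot(\Phi+x)=m .$$
Thus $\Phi(x)=\sqrt{m+x^2/4}-x/2$, and
$$\sqrt m-x/2\le\Phi(x)\le\sqrt m,\qquad m/\Phi(x)=\Phi(x)+x. \tag{1}$$

For the upper bound, we let the portfolio guess $s$ *elements* of the best-ranked optimal sets. This takes $(2m)^s$ orders and gives ratio $\Phi(s-1)$.

Our main contribution is the converse. We hide $a$ disjoint sets of size $a+x$, so that $a\approx\Phi(x)$. We then add *blockers*, which have the same size and meet every set of the instance. The difficulty is that a blocker has only $x$ spare elements, and yet some blocker must precede all hidden sets in an arbitrary order. We prove that for $s\le a^{1/10}$, a slack of $x=O(s)$ suffices, except with probability $a^{-s}$. In this range, guessing elements is therefore optimal up to a constant factor in the additive gain.

The lower bounds use unit costs. They assume nothing about the running time or the monotonicity of the rank functions.

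### 1.2 Earlier work and what we add

Gonen and Lehmann [12] proved the lower bound for one order, and Krysta [15] adapted their argument to uniform capacities. For unit capacities it sets the whole of $U$ against singletons. The better of the rules $c_S$ and $c_S/|S|$ solves these instances exactly, so the argument gives nothing for $K=2$.

The strongest earlier bounds we know for larger $K$ follow from the partition families that Nisan [17] used in communication complexity. Take $N$ partitions of $U$ into $r$ parts, such that parts of different partitions always meet. They defeat any $K<N$ orders. For each order in turn, keep its first surviving set and delete the other parts of that partition; some partition stays whole. This yields the following bounds.

- Random partitions give $R_K(m)=\Omega(\sqrt{m/\log(Km)})$.
- Affine planes give $R_K(m)\ge\sqrt m$ when $K\le\sqrt m$ and $\sqrt m$ is a prime power.
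- For fixed $r$, the families of Gargano, Körner and Vaccaro [11] show that beating ratio $r$ takes $2^{(2/r-o(1))m}$ orders.

Computational hardness rules out ratio $m^{1/2-\varepsilon}$ in polynomial time unless $\mathsf{NP}=\mathsf{ZPP}$ [13, 16]. None of these results prevents a polynomial-size portfolio from achieving $\sqrt m/100$.

**Our main results.** Throughout, $\log$ is to base 2 and $[a]=\{1,\dots,a\}$.

**Theorem 1.** *For weighted set packing with unit capacities and all large $m$:*

*(a) If $4m^2\le K\le2^{m^{1/20}}$, then $R_K(m)=\sqrt m-\Theta(\log K/\log m)$. In particular, $R_K(m)\ge\sqrt m-O(1)$ whenever $K\le m^{O(1)}$.*

*(b) If $4m^2\le K\le(2m)^m$, then*
$$\sqrt m+\Omega\!\left(\frac{\log K}{\log m}\right)\le\frac m{R_K(m)}\le\sqrt m+O(\log K).$$

*(c) For every fixed $0<\gamma<1$, the least $K$ with $R_K(m)\le\gamma\sqrt m$ is $2^{\Theta(\sqrt m)}$.*

The additive gain in (a) and the exponent in (c) are tight up to constant factors. Part (b) leaves a factor $\log m$ in the second term, which we do not close for every $K$.

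**Further consequences.** Tuning a rank function with $t$ bits that may depend on the whole instance amounts to a portfolio of size $2^t$. So gaining a constant factor takes $\Theta(\sqrt m)$ such bits. See [6] for other models of greedy algorithms with advice. Sections 3 and 4 treat randomized and adaptive greedy algorithms.

**Borrowed ideas.** Theorem 2 is a form of partial enumeration [19]. Theorem 3 combines color coding [1] with a grouping of the optimal sets also used by Qiu and Weinberg [18]. They prove a $\Theta(m/k)$ trade-off in a different model, that of maximal-in-range mechanisms with $2^k$ communication.

The potential in our lower bounds follows Talagrand's inductive proof of concentration [20], run as an online process as in [10]. Lemma 2(ii) is a case of his one-dimensional inequality. Theorem 5 also uses the maximal restriction argument of [2] and an inequality of Keller, Lifshitz and Marcus [14].

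## 2 Portfolios of oblivious greedy algorithms

A *rule* is a linear order on the pairs $(S,c)$ with $\emptyset\ne S\subseteq U$ and $c\ge0$. Its greedy algorithm scans the instance in this order and accepts each set that is disjoint from those already accepted. A rank function $\rho(S,c)$ with fixed tie-breaking defines a rule.

Our lower bounds hold for all rules. Our upper bounds use rules that divide the sets into a few tiers and sort each tier by a non-increasing score $\tau\ge0$ that is strictly increasing in $c$. Such a rule has the rank function $\tau/(1+\tau)$ plus an integer depending on the tier, so it belongs to the class of [15].

### 2.1 The upper bounds

**Theorem 2.** *For every integer $1\le s\le m$, there is a portfolio of at most $(2m)^s$ rules with ratio at most $\Phi(s-1)$.*

*Proof.* Put $R=\Phi(s-1)\ge1$, $w(S)=|S|+R$ and $\tau(S)=c_S/w(S)$.

**Defining the rules.** There is one rule for each list $Y_1,\dots,Y_i$ of disjoint nonempty sets of total size at most $s$. The number of lists is at most $\sum_{t=1}^s m^t2^{t-1}\le(2m)^s$. The first tier consists of $Y_1,\dots,Y_{i-1}$, the second of the supersets of $Y_i$, and the third of all other sets. Each tier is sorted by $\tau$.

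**Choosing the list.** Let $T_1,\dots,T_p$ be an optimal packing, sorted by non-increasing $\tau$. Let $i$ be the least index with $|T_1|+\dots+|T_i|\ge s$. Take $Y_j=T_j$ for $j<i$, and take $Y_i\subseteq T_i$ so that the total size is $s$. If there is no such index, take $i=p$ and $Y_j=T_j$ for all $j$.

The algorithm accepts $T_1,\dots,T_{i-1}$. Since $T_i$ is still feasible, it then accepts exactly one set $S'\supseteq Y_i$, and $\tau(S')\ge\tau(T_i)$. In the case with no such index, $S'\supseteq T_p$ gives $c_{S'}\ge c_{T_p}$, so the output is optimal. Assume from now on that the list has total size $s$.

**Comparing level by level.** Let $\mathcal O_\theta$ and $\mathcal P_\theta$ be the sets with $\tau\ge\theta$ in the optimum and in the output. The two packings have costs $\int_0^\infty w(\mathcal O_\theta)\,d\theta$ and $\int_0^\infty w(\mathcal P_\theta)\,d\theta$. It suffices to show $w(\mathcal O_\theta)\le R\,w(\mathcal P_\theta)$ for every $\theta$.

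If $\theta>\tau(T_i)$, then $\mathcal O_\theta\subseteq\mathcal P_\theta$. Otherwise $\mathcal O_\theta=\{T_1,\dots,T_h\}$ for some $h\ge i$. In this case $\mathcal P_\theta$ contains the $i$ sets $T_1,\dots,T_{i-1},S'$, so it covers the $s$ guessed elements. It also covers an element of each $T_j$ with $i<j\le h$, because $T_j$ is either accepted or meets an accepted set of score at least $\tau(T_j)$. Hence
$$w(\mathcal P_\theta)\ge s+(h-i)+iR\ge h+(R+s-1).$$
Multiplying by $R$ gives $R\,w(\mathcal P_\theta)\ge Rh+m\ge w(\mathcal O_\theta)$. □

For a constant-factor gain, Theorem 2 uses $2^{O(\sqrt m\log m)}$ rules. The next portfolio removes the logarithm.

**Theorem 3.** *For every integer $1\le r\le\sqrt m$, there is a portfolio with ratio at most $3r$ whose size $K$ satisfies $\log K=O\big(\frac mr\log\frac{2m}{r^2}\big)$.*

*Proof.* Call a set *small* if its size is at most $r$, *large* if its size exceeds $m/r$, and *medium* otherwise. For each class we find a rule that earns a $1/r$ fraction of the optimum's cost in that class.

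For small sets, scan them first, by cost. Each accepted small set meets at most $r$ optimal sets, and those that it blocks cost no more than it does. For large sets, scan everything by cost. The optimum has fewer than $r$ large sets, so the first accepted set suffices.

For medium sets, put the medium optimal sets into bins, closing a bin once its total size reaches $m/r$. There are at most $r$ bins. Each has total size at most $2m/r$ and contains at most $t=\lfloor2m/r^2\rfloor$ sets.

A coloring $U\to[t]$ *serves* a bin if, for each $j$, all elements of its $j$-th set get color $j$. A random coloring does so with probability at least $t^{-2m/r}$. There are at most $(t+1)^m$ possible ordered bins. By a union bound, some $\lceil t^{2m/r}m\ln(t+1)\rceil$ colorings serve them all.

For each of these colorings, take the rule that scans the monochromatic sets first, by cost. It accepts a most valuable set of each color, so it earns at least the cost of any bin that the coloring serves. □

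### 2.2 The lower bounds

**The generic instance.** Fix integers $a\ge2$, $k\ge1$ and $d\ge2k-1$. We use $ad$ elements, arranged as $[d]\times[a]$, and call $\{i\}\times[a]$ *row* $i$. A *word* $x\in[a]^d$ stands for the set $\{(i,x_i):i\in[d]\}$.

Draw independent uniform permutations $\pi_1,\dots,\pi_d$ of $[a]$, and give the element $(i,\pi_i(j))$ the *label* $j$. The *hidden set* $T_j$ consists of the elements with label $j$. The sets $T_1,\dots,T_a$ are disjoint, and each is a uniformly random word.

Independently of the permutations, choose a set $Z$ of $2k-1$ rows. A word is a *blocker* if

1. it contains every label, and
2. it has label 1 in at least $k$ rows of $Z$.

The instance consists of the hidden sets and all blockers, with unit costs. Its optimum is $a$, since every word uses one of the $a$ elements of row 1.

A blocker meets every hidden set by the first condition, and every other blocker by the second. We say that a rule is *blocked* if its first set in the instance is a blocker. Its output then has cost 1.

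The *density* of a set of words is the fraction of all words that it contains.

**Lemma 1.** *Suppose that each fixed $A\subseteq[a]^d$ of density at least $\delta$ contains a blocker with probability at least $1-\eta$. Then each rule is blocked, except with probability at most $\eta+a\delta+a^{1-d}$.*

*Proof.* Let $A$ consist of the first $\lceil\delta a^d\rceil$ unit-cost words in the order of the rule. The rule is blocked if $A$ contains a blocker and no hidden set. Each $T_j$ lies in $A$ with probability at most $\delta+a^{-d}$. □

We will find a blocker in $A$ one row at a time. The next lemma controls a single row. We read $1/0$ as $\infty$.

**Lemma 2.** *Let $f:[a]\to\mathbb R_{\ge0}$ have mean 1 and maximum $M$. Let $F$ be the maximum of $f$ on a uniformly random subset of size $j\ge1$.*

*(i) For every integer $1\le\ell\le j$, we have $\mathbb E\min\{1/F,\ \ell/M\}\le1$.*

*(ii) If $j=1$, then $\mathbb E\min\{1/F,\ 2/M\}\le9/8$.*

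*Proof.* (i) Put $h=\max\{f,M/\ell\}$, so that $\mathbb Eh\ge1$. The minimum in question is the reciprocal of the maximum of $h$ on the random subset.

Let $h_0,\dots,h_\ell$ be the values of $h$ at independent uniform points. The last $\ell$ points can be extended at random to a uniform subset of size $j$. So the expectation is at most
$$\mathbb E\frac1{\max(h_1,\dots,h_\ell)}\le\mathbb E\frac{h_0}{\max(h_1,\dots,h_\ell)}=\frac1{\ell+1}\,\mathbb E\sum_{i=0}^{\ell}\frac{h_i}{\max_{i'\ne i}h_{i'}} .$$
Let $u\in[1,\ell]$ be the ratio of the largest to the second largest of $h_0,\dots,h_\ell$. One term of the sum equals $u$, and the others are at most $1/u$. Finally, $u+\ell/u\le\ell+1$ on $[1,\ell]$.

(ii) Put $h=\max\{f,M/2\}$. From $(2h-M)(M-h)\ge0$ we get $1/h\le(3M-2h)/M^2$. Thus $\mathbb E[1/h]\le(3M-2)/M^2\le9/8$. □

**The generic step.** Suppose that some coordinates of a word have been fixed, and let $\mu>0$ be the fraction of its completions that lie in $A$. A step takes an unfixed row $i$ whose permutation has not been exposed, a nonempty *target* set $J$ of labels, and a *penalty* $\lambda$.

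Let $\mu f(v)$ be the value of $\mu$ after setting $x_i=v$. Then $f$ has mean 1; let $M$ be its maximum. Expose $\pi_i$ and put $F=\max_{j\in J}f(\pi_i(j))$.

- If $F\ge M/\lambda$, choose an element with a label in $J$ that attains $F$. Call this a *hit*.
- Otherwise choose an element that attains $M$. Call this a *miss*.

In both cases $\mu$ stays positive. The potential
$$\Psi=\lambda^{\text{number of misses}}/\mu$$
is multiplied by exactly $\min\{1/F,\lambda/M\}$. Given the past, $\pi_i(J)$ is a uniform subset of size $|J|$, so Lemma 2 applies.

**Theorem 4.** *Let $a\ge2$, $k\ge1$, $d=a+2k-2$ and $Z=[2k-1]$. Each rule is blocked, except with probability at most $3\sqrt a\,(4/5)^k$.*

*Proof.* Let $A$ have density at least $\delta=(4/5)^k/\sqrt a$. Process the rows in order with penalty 2. Use the target $\{1\}$ until there have been $k$ hits. In the second phase, which starts then, the target is the set of labels still missing from the word.

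Stop with failure at the $k$-th miss. Stop with success when the second phase has been reached and no label is missing. Before the last step there are at most $k+a-2$ hits and $k-1$ misses, so $d$ rows suffice.

On success, the first $k$ hits lie in the first $2k-1$ rows. Every completion is then a blocker, and some completion lies in $A$ because $\mu>0$.

Let $\nu$ count the steps whose target is a single label. A hit of this kind in the second phase ends the process. So before the last step there are at most $k$ such hits and $k-1$ misses, which gives $\nu\le2k$.

By Lemma 2, $(8/9)^\nu\Psi$ is a supermartingale with initial value at most $1/\delta$. On failure it is at least $(8/9)^{2k}2^k$. Failure therefore has probability at most
$$(81/128)^k/\delta\le(4/5)^{2k}/\delta=\sqrt a\,(4/5)^k .$$
Now apply Lemma 1, using $a\delta=\sqrt a\,(4/5)^k$ and $a^{1-d}\le2^{-k}$. □

In Theorem 4 each spare row reduces the failure probability by a constant factor. To match Theorem 2 we need a factor $a^{\Omega(1)}$. Lemma 2 provides this while many labels are missing, but the last labels need another argument.

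For $G:[a]^n\to\mathbb R$, let $G=\sum_{S\subseteq[n]}G^{=S}$ be its Efron–Stein decomposition under the uniform measure. The terms are orthogonal, and averaging $G$ over the coordinates outside $Q$ gives $\sum_{S\subseteq Q}G^{=S}$.

A set $B\subseteq[a]^n$ of density $\alpha>0$ is *$L$-global* if, for every $t$, fixing any $t$ coordinates to any values leaves density at most $L^t\alpha$. We use the following case of Theorem 1.5 in [14].

**Fact (Keller, Lifshitz and Marcus).** *There is an absolute constant $C$ with the following property. Let $L>1$, let $B$ be $L$-global with density $\alpha$, and let $G=\mathbf 1_B/\alpha$. Then for every integer $1\le t\le\frac14\ln(1/\alpha)$,*
$$\sum_{|S|=t}\|G^{=S}\|_2^2\le\left(\frac{CL^2\ln(1/\alpha)}t\right)^t .$$

**Theorem 5.** *Let $a$ exceed a suitable absolute constant, and let $1\le s\le a^{1/10}$ be an integer. Put $d=a+314s$ and $k=2s$, and let $Z$ be a uniformly random set of $2k-1$ rows. Each rule is blocked, except with probability at most $2a^{1-s}$.*

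*Proof.* Let $A$ have density at least $\delta=a^{-s}$. Put
$$g=\lceil a^{0.16}\rceil,\qquad\ell=g^2,\qquad L=a^{0.01}.$$
We construct a blocker in $A$ in three stages. Each stage fails with probability at most $a^{-s}$.

**Stage 1: the rows of $Z$.** Draw the $4s-1$ rows of $Z$ one at a time. For each unfixed row $i$, define $f_i$ as in the generic step. When row $i$ is drawn, expose $\pi_i$. If $f_i(\pi_i(1))\ge1/2$, choose the element with label 1. Otherwise call the row *bad* and choose an element maximizing $f_i$. Throughout this stage,
$$\mu\ge a^{-s}2^{-4s}\ge a^{-2s}.$$

Let $X$ be a uniformly random completion in $A$ of the current partial word, and let $H$ be entropy in natural units. Summing over the unfixed rows and using subadditivity,
$$\sum_i\mathbb E_v\big[f_i(v)\ln f_i(v)-f_i(v)+1\big]=\sum_i\big(\ln a-H(X_i)\big)\le\ln\frac1\mu\le2s\ln a .$$
The function $u\ln u-u+1$ is nonnegative, and it exceeds $1/7$ on $[0,1/2]$. At least $a$ rows are unfixed. So, given the past, the next row is bad with probability at most $14s\ln a/a\le a^{-1/2}/4$.

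The probability of at least $2s$ bad rows is thus at most $2^{4s}(a^{-1/2}/4)^{2s}=a^{-s}$. Otherwise the word has label 1 in at least $k=2s$ rows of $Z$.

**Stage 2: all but $\ell$ labels.** More than $\ell$ labels are missing after Stage 1. Perform generic steps in fresh rows, with penalty $\ell$ and with the missing labels as target. Stop when exactly $\ell$ labels are missing, or at the $10s$-th miss.

By Lemma 2(i), $\Psi$ is a supermartingale with initial value at most $a^{2s}$. Except with probability at most $a^{-s}$, its final value is below $a^{3s}$. Since $\ell^{10s}\ge a^{3s}$, there are then fewer than $10s$ misses, and also $\mu\ge a^{-3s}$.

The two stages use at most $4s+(a-\ell)+10s$ rows. We are left with a set $J$ of $\ell$ missing labels and at least $\ell+300s$ rows whose permutations are unexposed.

**Stage 3: passing to a global set.** Among all ways to fix a further set $I$ of coordinates, choose one that maximizes the resulting density divided by $L^{|I|}$. Let $B$ be the resulting set of completions in $A$, and let $\alpha$ be its density. This choice exposes no permutation.

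Comparison with $I=\emptyset$ gives $1\ge\alpha\ge L^{|I|}a^{-3s}$. Hence $|I|\le300s$ and $\alpha\ge a^{-3s}$. By maximality, $B$ is $L$-global.

Put $G=\mathbf 1_B/\alpha$ and $D=\max\{e^4,\ 3CL^2s\ln a\}$. Then
$$\sum_{|S|=t}\|G^{=S}\|_2^2\le D^t\qquad\text{for all }t\ge0. \tag{2}$$
For $t=0$ both sides equal 1. For $1\le t\le\frac14\ln(1/\alpha)$, use the Fact. For larger $t$, use $\|G\|_2^2=1/\alpha\le e^{4t}$. Since $D=O(a^{0.12}\ln a)$, we have $eD/g\le1/2$ for large $a$.

**Stage 3, continued: independent trials.** Choose $\ell$ of the rows that are still unfixed, and let $\bar G$ be $G$ averaged over the others. For a chosen row $i$ and a label $j\in J$, write $Y_{ij}=\pi_i(j)$. It suffices to find a bijection $\sigma$ from the chosen rows to $J$ such that
$$\bar G\big((Y_{i,\sigma(i)})_i\big)>0. \tag{3}$$
Indeed, some member of $B$ then carries all labels of $J$, and it completes our word to a blocker in $A$.

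The entries $Y_{ij}$ are distributed as independent uniform values, conditioned on being distinct within each row. That condition has probability at least $1-\ell^3/a\ge1/2$. We may therefore treat the entries as independent, at the price of doubling the failure probability.

Split the chosen rows into $g$ groups of size $g$, indexed by $\mathbb Z_g$, and do the same with $J$. For $h\in\mathbb Z_g$, let $\Sigma_h$ be the set of bijections that map row group $u$ onto label group $u+h$ for every $u$. Define
$$X_h=\mathbb E_{\sigma\in\Sigma_h}\,\bar G\big((Y_{i,\sigma(i)})_i\big).$$
Different $X_h$ depend on disjoint sets of entries, so they are independent. Each is nonnegative and has mean 1.

Suppose that $\sigma,\sigma'\in\Sigma_h$ agree exactly on the set $Q$ of rows. The two arguments of $\bar G$ are then equal on $Q$ and independent elsewhere. So the expected product of the two values is $\sum_{S\subseteq Q}\|G^{=S}\|_2^2$.

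For independent uniform $\sigma,\sigma'$ and a set $S$ of chosen rows, we have $\Pr[S\subseteq Q]\le(e/g)^{|S|}$. This follows by applying $g(g-1)\cdots(g-t+1)\ge(g!)^{t/g}\ge(g/e)^t$ in each group. By (2),
$$\mathbb EX_h^2\le\sum_{t\ge0}(eD/g)^t\le2 .$$
Cauchy–Schwarz gives $\Pr[X_h>0]\ge1/2$. So the probability that no bijection satisfies (3) is at most $2\cdot2^{-g}\le a^{-s}$.

**Combining the stages.** Lemma 1 applies with $\eta=3a^{-s}$, and $3a^{-s}+a^{1-s}+a^{1-d}\le2a^{1-s}$. □

*Proof of Theorem 1.* We begin with (b). Apply Theorem 2 with $s=\lfloor\log K/\log(2m)\rfloor$, which lies between 2 and $m$. By (1), $m/R_K(m)\ge\sqrt m+(s-1)/2$. This is the first inequality.

For any $K\ge1$, let $k$ be the least integer with $3Km^{1/4}(4/5)^k<1$, so that $k=O(\log(Km))$. Put $a=\lfloor\Phi(2k-2)\rfloor$. If $a\ge2$, the instance of Theorem 4 fits into $m$ elements, and with positive probability it blocks all $K$ rules. Hence
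$$R_K(m)\ge\max\{1,\lfloor\Phi(2k-2)\rfloor\}\ge\sqrt m-k. \tag{4}$$
If $k\le\sqrt m/2$, this gives $m/R_K(m)\le\sqrt m+2k$. Otherwise use $R_K(m)\ge\Phi(2k-2)/2$ and (1) to get $m/R_K(m)\le2(\sqrt m+2k)\le8k$. This proves (b).

The upper bound on $R_K(m)$ in (a) follows from (b), because $m/(\sqrt m+y)\le\sqrt m-y/2$ for $0\le y\le\sqrt m$. For the lower bound, put
$$s=3+\lceil4\log K/\log m\rceil,\qquad a=\lfloor\Phi(314s)\rfloor\ge\sqrt m-157s-1 .$$
For $\log K\le m^{1/20}$ and large $m$, we have $a\ge\sqrt m/2\ge m^{1/4}$ and $s\le a^{1/10}$. Moreover $2Ka^{1-s}\le2a^{-2}<1$. So some instance of Theorem 5 blocks all $K$ rules, and $R_K(m)\ge a$.

For (c), inequality (4) forces $\log K=\Omega(\sqrt m)$. Theorem 3 with $r=\lfloor\gamma\sqrt m/3\rfloor$ gives $\log K=O(\sqrt m)$. □

Against a given portfolio it is enough to keep the hidden sets and the first blocker of each rule. The lower bounds of Theorem 1 therefore hold on instances with at most $K+\sqrt m$ sets. They do not concern portfolios whose size is allowed to grow with the number of sets.

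## 3 An application to randomized greedy auctions

Regard each set as the bid of a single-minded bidder, with one unit of each good for sale. A random choice among truthful greedy mechanisms is again truthful. It is thus a natural way to try to improve on [16].

We allow a wider class, the randomized *greedy priority algorithms* [8, 3]. In each step, such an algorithm orders all possible bids, using its random bits and the bids seen so far. It then receives the first unseen bid of the instance, and must accept it if it fits. Borodin and Lucier [7] bound truthful priority mechanisms for bidders who want several bundles. The following bound needs neither truthfulness nor such bidders.

**Theorem 6.** *Every randomized greedy priority algorithm for single-minded bidders and $m$ goods in unit supply has ratio at least $\sqrt m-O(1)$ with respect to expected welfare. This holds even for unit values. The number of bidders is unrestricted.*

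*Proof.* Use Theorem 5 with $s=3$ and $a=\lfloor\Phi(942)\rfloor\ge\sqrt m-472$. Once the random bits are fixed, the first order chosen by the algorithm is a rule. If this rule is blocked, the welfare is 1. Otherwise it is at most $a$.

The expected welfare is therefore at most $1+a\cdot2a^{-2}=1+2/a$. By averaging, the same bound holds on some fixed instance. On that instance the ratio is at least $a/(1+2/a)\ge a-2$. □

The instances in this proof have exponentially many bids. The theorem does not cover mechanisms that learn from feasible bids which they reject.

For oblivious rules, the lower bounds of Theorems 1 and 6 extend to every uniform supply $b$, provided that bids may be repeated and identical bids are scanned consecutively. Replace each set by $b$ copies. The optimum becomes $ab$, while a blocked rule accepts $b$ copies of one blocker and nothing else.

## 4 An application to oblivious hypergraph matching

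For sets of size at most $d$, the third rule of [15] has ratio $d+1$. With unit capacities, sorting by cost has ratio $d$. Local search achieves about $d/2$ in polynomial time for fixed $d$ [5], so computational hardness cannot explain why greedy stops at $d$.

The same question arises in *oblivious matching*. There the algorithm knows only the vertices. It probes potential edges on unmatched vertices, adaptively and at random, and it must take each probed edge that exists. In graphs, randomization beats the ratio 2 [4]; see [9] for recent bounds. In $d$-uniform hypergraphs, probing in any order gives a maximal matching and hence ratio $d$. We show that the gain from randomization stays bounded as $d$ grows.

**Theorem 7.** *On unweighted $d$-partite $d$-uniform hypergraphs with at most $d^2$ vertices, every randomized oblivious matching algorithm has ratio at least $d-O(1)$. The same holds for every randomized greedy priority algorithm.*

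*Proof.* We may assume that $d$ is large. Use Theorem 5 with $s=3$ and $a=d-942$. The rows form the $d$ vertex classes.

Fix the random bits of a probing algorithm. Until its first successful probe, it follows a fixed sequence of potential edges. Extend this sequence to a rule. If the rule is blocked, the algorithm obtains at most one edge. For a priority algorithm, use its first order instead.

As in Theorem 6, some fixed instance forces a ratio of at least $a-2=d-944$. □
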